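# Local Approximation of Data-Dependent Kernels: A Parity Law for Laplacian Powers

Claude

*Autonomous unpublished manuscript*

## Abstract

Ionescu, Popa and Sminchisescu warp random features with $M=\alpha L^c$, where $L$ is the normalized Laplacian of a Gaussian-weighted $q$-nearest-neighbor graph on $N$ points. They assemble the warp from small local blocks. We determine how small the blocks can be, and how sparse a substitute for $M$ can be, if the warped kernel must be preserved within a constant factor in the semidefinite order. We take the worst case over $\alpha$ and over graphs in which every point has $O(q)$ neighbors.

The answer alternates with $c$. Let $j\ge1$ be an integer. For $2j\le c\le 2j+1$, $q\ge32$ and unrestricted data dimension, the optimal block size is $\Theta(\min\{N,q^j\})$ and the optimal number of nonzeros is $\Theta(N\min\{N,q^{2j}\})$. For $2j-1<c<2j$, blocks of size $\Omega(N)$ and $\Omega(N^2)$ nonzeros are necessary, already for planar data with $q=3$. These lower bounds use large $\alpha$ and very unequal weighted degrees. They hold for any prescribed approximation factor.

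## 1 Introduction

The data-dependent kernel of [2] adapts a base kernel to unlabeled data through a penalty matrix $M$. The method of [1] makes it scalable. With $d$ random features stored in a matrix $\Phi$, only the $d\times d$ warping matrix $U=\Phi^\top M\Phi$ is needed. To obtain it, [1, §3.2] relies on a sparse encoding of $M$ and on a decomposition

$$\Phi^\top M\Phi\simeq\sum_i\phi(X_i)^\top M_i\,\phi(X_i),\tag{1}$$

where $X_i$ is the neighborhood of the $i$-th point.

Their algorithm takes $M=\alpha L^c$ and selects the integer $c$ by validation. For $c=1$ and $c=2$, (1) can be made an identity. Higher powers have more nonzero entries, even though the graph is sparse. One may hope that most of these entries are dispensable, because (1) asks only for an approximation and because every Laplacian has a linear-size spectral sparsifier.

We find how far this hope goes, allowing arbitrary sets $X_i$ and arbitrary positive semidefinite blocks $M_i$. In the worst case, an even power cannot be thinned below its natural $Nq^c$ entries. An odd power saves exactly one factor of $q$. Between the integers the answer is not monotone: $L^{2.5}$ has a linear-size approximation on every graph with a bounded number of neighbors, while $L^{1.5}$ and $L^{3.5}$ can require a dense matrix.

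### 1.1 Related Work

Iterated Laplacians were studied as regularizers in [3]. The closest work in purpose is [4], which identifies their density as a bottleneck and designs a different, local regularizer on manifolds. The method of [5] uses landmarks and linear solvers. In spatial statistics, integer powers give sparse precision matrices [6], and fractional powers are treated by rational approximation [7]. We know of no earlier superlinear lower bound for arbitrary sparse approximations of a power of a sparse Laplacian.

Spectral sparsification settles the first power [8]. It extends to $I-\sum_k a_kA^k$, where $A$ is the normalized adjacency matrix and the $a_k$ form a probability distribution [9]. Powers below one have this form [10]. Our upper bound in Theorem 2 is a short consequence of these facts. Lower bounds for sketching quadratic forms, such as [11], count information. Here the graph has only $O(Nq)$ parameters, and we need bounds far above that number.

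Our notion of block size is the factor width of [12]. One construction uses generic matrices, whose limited cancellation was exploited in [13], together with expansion as in expander codes [14]. The intervals $(2j-1,2j)$ also appear in a different problem, the failure of maximum principles for fractional Laplacians [15].

### 1.2 Outline and Contributions

In §2 we define the approximation problem. In §3 we state the following worst-case bounds, for constant distortion and $O(q)$ neighbors per point.

| Power ($j\ge1$) | Block size | Nonzeros | Lower bound holds for |
|---|---|---|---|
| $2j\le c\le 2j+1$ | $\Theta(\min\{N,q^j\})$ | $\Theta(N\min\{N,q^{2j}\})$ | $q\ge32$, dimension $N-1$, large $\alpha$ |
| $2j-1<c<2j$ | $\Theta(N)$ | $\Theta(N^2)$ | $q\ge3$, dimension 2, polynomial $\alpha$ |

For the second range and well-conditioned base kernels, we also find the exact power of $\alpha$ at which the distortion of bounded blocks grows. In §4 we construct the hard datasets. The first has six points on a line, and shows that bounded neighborhood blocks in (1) fail for every $c>2$ in the additive norm used by [1]. Two auxiliary lemmas are proved in the Appendix.

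## 2 Data-Dependent Kernels and Locality

### 2.1 The Warped Kernel

Join two data points if either is among the $q<N$ nearest neighbors of the other, and give the edge weight $W_{uv}=\exp(-\|x_u-x_v\|^2/2\sigma^2)$. Let $D$ be the diagonal matrix of weighted degrees, and let $\Delta$ be the largest number of neighbors of a point. Put

$$L=I-D^{-1/2}WD^{-1/2},\qquad M=\alpha L^c .$$

Then $0\preceq L\preceq 2I$. For a base Gram matrix $K$, the warped Gram matrix is

$$\widetilde K_M=K(I+MK)^{-1}.\tag{2}$$

It equals $(K^{-1}+M)^{-1}$ if $K\succ0$, and $\Phi(I+\Phi^\top M\Phi)^{-1}\Phi^\top$ if $K=\Phi\Phi^\top$ [1].

We write $|u|$ and $\mathrm{nnz}(M)$ for the number of nonzero entries of a vector and of a matrix. Unless stated otherwise, implicit constants depend only on $c$.

### 2.2 Width and Distortion

The *width* of $M'\succeq0$ is the least $k$ such that $M'=\sum_\ell u_\ell u_\ell^\top$ with all $|u_\ell|\le k$. Equivalently, $M'$ is a sum of positive semidefinite blocks on at most $k$ points each. The number and positions of the blocks are unrestricted.

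For $K\succ0$, the *distortion* of $M'\succeq0$ is the least product $\kappa_1\kappa_2$, with $\kappa_1,\kappa_2\ge1$, such that

$$\kappa_1^{-1}(K^{-1}+M)\preceq K^{-1}+M'\preceq\kappa_2(K^{-1}+M).\tag{3}$$

This says that $\kappa_2^{-1}\widetilde K_M\preceq\widetilde K_{M'}\preceq\kappa_1\widetilde K_M$. A substitute meant to serve every feature map must have small distortion, even if only additive accuracy is wanted.

**Proposition 1** *If $M'$ has distortion $\kappa>1$ for some base matrix, then there is a rank-one base matrix $K$ with*

$$\|\widetilde K_{M'}-\widetilde K_M\|\ge\frac{\kappa^{1/4}-1}{\kappa^{1/4}+1}\,\|K\|.$$

**Proof** One of the optimal factors in (3) is at least $\sqrt\kappa$ and is attained at a unit vector $u$. The larger of $u^\top Mu$ and $u^\top M'u$, call it $m$, is then at least $\sqrt\kappa$ times the smaller. Take $K=\tau uu^\top$ with $\tau=\kappa^{1/4}/m$. By (2), the error divided by $\tau$ is at least $(1+\kappa^{-1/4})^{-1}-(1+\kappa^{1/4})^{-1}$. ∎

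## 3 The Limits of Local Weighting

### 3.1 Powers with Local Approximations

We use the following theorem of [8]. Every combinatorial Laplacian $\Lambda$ on $N$ vertices has a reweighted subgraph with $O(N/\epsilon^2)$ edges whose Laplacian $\Lambda'$ satisfies $\Lambda\preceq\Lambda'\preceq(1+\epsilon)\Lambda$, for $0<\epsilon\le1$.

**Theorem 2** *Let $2j\le c\le2j+1$ and $0<\epsilon\le1$. There is an $M'$ of width at most $2(\Delta+1)^j$, with $O(N\Delta^{2j}/\epsilon^2)$ nonzeros, whose distortion is at most $1+\epsilon$ for every $K\succ0$.*

**Proof** Put $\beta=c-2j$ and $A=I-L$. If $\beta>0$, the binomial series gives $L^\beta=I-\sum_{k\ge1}a_kA^k$, with $a_k\ge0$ and $\sum_k a_k=1$. Hence $D^{1/2}L^\beta D^{1/2}$ has nonpositive off-diagonal entries and zero row sums, so it is a combinatorial Laplacian. Sparsifying it gives $O(N/\epsilon^2)$ vectors with $|u_\ell|\le2$ and

$$L^\beta\preceq\sum_\ell u_\ell u_\ell^\top\preceq(1+\epsilon)L^\beta .$$

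If $\beta=0$, take the coordinate vectors. Now set $M'=\alpha\sum_\ell(L^ju_\ell)(L^ju_\ell)^\top$. Then $M\preceq M'\preceq(1+\epsilon)M$ and $|L^ju_\ell|\le2(\Delta+1)^j$. ∎

Neither bound can be improved, however much distortion is allowed.

**Theorem 3** *Let $j\ge1$, $2j\le c\le2j+1$, $32\le q<N$ and $N\ge2^{j+2}$. For every $\kappa\ge1$ there are $N$ points in $\mathbb R^{N-1}$ and parameters $\sigma,\alpha$, with $\Delta\le3q$, such that the following holds. For every $K\succeq I/2$, every $M'\succeq0$ of distortion at most $\kappa$ has*

$$\text{width }\ \Omega(\min\{N,q^j\}),\qquad \mathrm{nnz}(M')=\Omega(N\min\{N,q^{2j}\}).$$

The proof is in §4.4.

### 3.2 Powers without Local Approximations

In this subsection $c=2j-1+\theta$, with $j\ge1$ and $0<\theta<1$.

**Theorem 4** *There is a constant $C=C(c)$ with the following property. Let $3\le q<N$, $\alpha\ge1$, and let $n$ be an integer with $2\le n\le N/(2j+4)$. There are $N$ points in the plane and a bandwidth $\sigma$, with $\Delta\le8q$, such that for every $K\succeq I/2$, every $M'\succeq0$ of distortion at most*

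$$\frac{\alpha^{\theta(1-\theta)/c}}{Cn^6}\tag{4}$$

*has width at least $n$ and $\Omega(Nn)$ nonzeros.*

The proof is in §4.3. Taking $n=\lfloor N/(2j+4)\rfloor$ gives the second row of the table, with $\alpha$ polynomial in $N$ and in the allowed distortion.

In Theorems 3 and 4, the Gaussian Gram matrix of bandwidth $\sigma$ is within $1/4$ of $I$ in operator norm. The theorems therefore apply to it, and to every random feature approximation of it with error at most $1/4$.

A polynomial with two terms attains the exponent in (4).

**Proposition 5** *Suppose $K\succ0$ and $\alpha\|K\|\ge1$, and put $\lambda=(\alpha\|K\|)^{-1/c}$. The matrix $M'=\alpha(\lambda^\theta L^{2j-1}+L^{2j})$ has width at most $(\Delta+1)^j$, at most $N(\Delta+1)^{2j}$ nonzeros, and distortion at most $3(\alpha\|K\|)^{\theta(1-\theta)/c}$.*

**Proof** For the width, split $L^{2j}$ over the columns of $L^j$, and split the middle factor of $L^{j-1}LL^{j-1}$ over the edges. Nonzero entries occur only at graph distance at most $2j$. For $0\le s\le2$,

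$$\lambda^{\theta(1-\theta)}s^c\le\lambda^\theta s^{2j-1}+s^{2j}\le\lambda^c+3s^c .$$

The left side is the geometric mean of the two middle terms with weights $1-\theta$ and $\theta$. For the right side, these terms are at most $\max\{\lambda,s\}^c$ and $2s^c$. Since $\alpha\lambda^cI\preceq K^{-1}$, (3) holds with $\kappa_1=\lambda^{-\theta(1-\theta)}$ and $\kappa_2=3$. ∎

Fix $q\ge3$ and a width $k\ge(8q+1)^j$, and consider graphs with $\Delta\le8q$ and base matrices with $I/2\preceq K\preceq2I$. For large $N$ and $\alpha\ge2$, the best worst-case distortion at width $k$ is thus $\Theta(\alpha^{\theta(1-\theta)/c})$, with constants depending on $c$ and $k$.

## 4 Hard Datasets

### 4.1 Six Points on a Line

We first examine (1) with the graph's own neighborhoods. Take $q=2$ and the points $-1\pm\eta,\ \pm\eta,\ 1\pm\eta$. Let $K$ be their Gaussian Gram matrix of bandwidth $\sigma$.

**Proposition 6** *For every $c>2$ there are $\sigma$ and $\alpha$ such that the following holds for every $B$ and all sufficiently small $\eta$. If $M'\succeq0$ is a sum of blocks, each supported on one point and its neighbors, and $\|M'\|\le B$, then $\|\widetilde K_{M'}-\widetilde K_M\|\ge\|K\|/5$.*

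**Proof** The graph consists of the three close pairs, two edges from $-\eta$ to the left pair, and two edges from $\eta$ to the right pair. No neighborhood meets both outer pairs. The map (2) is uniformly continuous on bounded sets of positive semidefinite matrices. It therefore suffices to prove the bound with a constant larger than $1/5$ at $\eta=0$, keeping these edges.

Let the columns of $F$ be the indicators of the three pairs, and let $\mu=e^{-1/2\sigma^2}$. Then $K=FK_3F^\top$ with $K_3\to I$ as $\mu\to0$, and

$$\widetilde K_{M'}=F(K_3^{-1}+U')^{-1}F^\top,\qquad U'=F^\top M'F,\qquad U'_{13}=0 .$$

The vector $\mu^{-1}LFa$ converges. Its limit is constant on each outer pair, and equals $2(a_2-a_1)$ and $2(a_2-a_3)$ on the middle pair. Since $c>2$, $L^{c-2}$ tends to $2^{c-2}$ times the projection onto vectors that sum to zero on each pair. Hence

$$\mu^{-2}F^\top L^cF\to2^cww^\top,\qquad w=(1,0,-1)^\top/\sqrt2 .$$

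Take $\alpha=100\cdot2^{-c}\mu^{-2}$ and put $\Pi=I-ww^\top$. Then $(K_3^{-1}+F^\top MF)^{-1}\to\Pi+ww^\top/101$.

We claim that $\|(I+U')^{-1}-\Pi\|\ge1/4$. Otherwise $(I+U')^{-1}$ has two eigenvalues above $3/4$ and one below $1/4$, and the unit eigenvector $v$ of the last satisfies $\|\Pi v\|<1/2$. Thus $U'=\rho vv^\top+E$ with $\rho>3$ and $0\preceq E\preceq I/3$. For $\bar w=(1,0,1)^\top/\sqrt2$ we get

$$w^\top U'w\ge3\rho/4>\rho/4+1/3\ge\bar w^\top U'\bar w,$$

which contradicts $U'_{13}=0$.

Finally, $(K_3^{-1}+U')^{-1}-(I+U')^{-1}\to0$ uniformly in $U'\succeq0$. Since $F^\top F=2I$, the relative error is at least $1/4-1/101-o(1)$. ∎

### 4.2 Twin Graphs

Both theorems use the following construction. A *twin graph* has a core $S_0$, possibly with internal edges, and two copies $S_k^+,S_k^-$ of each of the layers $S_1,\dots,S_j$.

- The core is joined to $S_1^\pm$ by weight matrices $W_1^\pm$ with equal column sums. We put $W_1=W_1^++W_1^-$.
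- For $k\ge2$, a matrix $W_k$ joins $S_{k-1}^+$ to $S_k^+$, and also $S_{k-1}^-$ to $S_k^-$.
- Each pair of twins $x^+,x^-$ is joined by a *rung*, whose weight brings both weighted degrees to a common value $T$.

Call a vector $f$ *even* if it vanishes on the core and agrees on twins. Write $f_1\in\mathbb R^{S_1}$ for its values on the first layer. Let $D_0$ be the degree matrix of the core. Let $H$ be the combinatorial Laplacian of the graph without rungs, with the rows and columns of the core set to zero. It does not depend on $T$, and it maps even vectors to even vectors. For even $f$ the rung terms cancel, so

$$Lf=T^{-1}Hf-T^{-1/2}D_0^{-1/2}W_1f_1,\tag{5}$$

where the last term is supported on the core.

For $a\in\mathbb R^{S_j}$, let $Fa$ be the even vector equal to $a$ on the last layer and zero elsewhere. Each application of $H$ extends the support by at most one layer. Therefore

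$$L^{j-1}Fa=T^{1-j}H^{j-1}Fa,\qquad (H^{j-1}Fa)_1=(-1)^{j-1}W_2\cdots W_j\,a .\tag{6}$$

The columns of $F$ have disjoint supports. Passing from $M'$ to $F^\top M'F$ thus increases neither the width nor the number of nonzeros.

A *comb* with $n$ teeth is the subgraph of the unit grid induced by the spine $\{1,\dots,3n\}\times\{0\}$ and the teeth $\{3i-2,3i-1\}\times\{1,\dots,j\}$, for $1\le i\le n$. Its spine serves as the core, and the horizontal edges in its teeth serve as rungs.

**Lemma 7** *Let $G$ be a weighted graph on $N$ vertices, each with between $1$ and $q<N$ neighbors. There are datasets in $\mathbb R^{N-1}$ and bandwidths, with $\Delta\le3q$, whose normalized Laplacians tend to that of $G$ and whose Gaussian Gram matrices tend to $I$. If $G$ is a disjoint union of combs and paths, the same holds in the plane with $\Delta\le8q$.*

The proof is in the Appendix. Since $L\mapsto L^c$ is continuous, for any $\alpha$ we can choose a dataset whose penalty $M$ satisfies

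$$\|M-\alpha L^c\|\le1.\tag{7}$$

Here and in the rest of §4, $L$ denotes the normalized Laplacian of $G$.

### 4.3 Planar Combs

**Proof of Theorem 4** Put

$$\lambda=\alpha^{-1/c},\qquad\mu=\lambda^\theta,\qquad T=\mu/\lambda,\qquad R=\lambda^{-\theta(1-\theta)} .$$

We may assume $\lambda\le1/3$, since otherwise (4) is below $1$. Give the spine edges weight $1$ and the vertical edges weight $\mu$. The rungs have positive weight because $T\ge3\mu$. Let $G$ consist of $\lfloor (N-2)/((2j+3)n)\rfloor=\Omega(N/n)$ such combs and a path on the remaining vertices. Choose a planar dataset satisfying (7). We work on one comb and show that the penalty on the tips of its teeth is nearly of rank one.

Let $a\in\mathbb R^n$ be a unit vector. Let $\bar a$ place $a_i$ on the two spine vertices below tooth $i$, and zero elsewhere. Put $h=(-\lambda)^{1-j}L^{j-1}Fa$. Since $\|H\|\le4\mu$, (5) and (6) give

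$$\|h\|=O(1),\qquad Lh=g-\sqrt{\lambda\mu}\,D_0^{-1/2}\bar a,$$

where $g$ vanishes on the spine and $\|g\|=O(\lambda)$. Also $I\preceq D_0\preceq3I$, and

$$\alpha\,(Fa)^\top L^c(Fa)=\lambda^{-1-\theta}\,h^\top L^{1+\theta}h.\tag{8}$$

*The constant direction is expensive.* Let $a=\mathbf 1/\sqrt n$. Let $\psi$ equal $D_0^{1/2}\mathbf 1/\sqrt n$ on the spine and zero elsewhere. Then $\|\psi\|^2\le9$, $\psi^\top L\psi=2\mu$ and $\psi^\top Lh=-2\sqrt{\lambda\mu}$. Hölder's inequality in an eigenbasis of $L$ gives $\psi^\top L^{1-\theta}\psi\le9\mu^{1-\theta}$. By Cauchy–Schwarz,

$$4\lambda\mu\le(\psi^\top L^{1-\theta}\psi)(h^\top L^{1+\theta}h)\le9\mu^{1-\theta}\,h^\top L^{1+\theta}h .$$

So (8) is at least $4R/9$.

*The orthogonal directions are cheap.* Let $a\perp\mathbf 1$. Let $\Lambda$ be the combinatorial Laplacian of the spine path, and let $E$ be the diagonal indicator matrix of the spine vertices below teeth. Solve $(\Lambda+\mu E)y=\bar a$. Summing the equations gives $\mathbf 1^\top Ey=0$, so $\min y\le0\le\max y$. Every entry of $y$ is then at most $\sqrt{3n\,y^\top\Lambda y}$ in absolute value. Hence

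$$\|y\|^2\le9n^2y^\top\Lambda y\le9n^2y^\top\bar a,$$

and $\|y\|=O(n^2)$.

Let $z$ equal $\sqrt{\lambda\mu}\,D_0^{1/2}y$ on the spine and zero elsewhere. On the spine, $Lz=\sqrt{\lambda\mu}\,D_0^{-1/2}\bar a$. Off the spine, $Lz$ has norm at most $\lambda\mu\|y\|$. Thus $p=h+z$ satisfies $\|p\|=O(n^2)$ and $\|Lp\|=O(n^2\lambda)$. Hölder's inequality and $\|L\|\le2$ give

$$p^\top L^{1+\theta}p\le\|p\|^{1-\theta}\|Lp\|^{1+\theta}=O(n^4\lambda^{1+\theta}),$$

$$z^\top L^{1+\theta}z\le4\|z\|^2=O(n^4\lambda\mu)=O(n^4\lambda^{1+\theta}).$$

Since $h=p-z$, (8) is $O(n^4)$.

*Consequences for $M'$.* Let $Z=F^\top M'F$. We have $F^\top F=2I$ and $K^{-1}\preceq2I$. By (3) and (7), there is $b=\Theta(\kappa_2n^4)$ such that

$$a^\top Za\le b\|a\|^2\quad(a\perp\mathbf 1),\qquad\frac{\mathbf 1^\top Z\mathbf 1}{n}\ge\frac{4R/9-2}{\kappa_1}-4 .$$

By (4), $R\ge C\kappa_1\kappa_2n^6$. For large $C$ this implies $\mathbf 1^\top Z\mathbf 1>9n^3b$.

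Write $Z$ as the Gram matrix of vectors $v_1,\dots,v_n$ with mean $\bar v$. Then $\|v_i-\bar v\|^2\le b$ and $\|\bar v\|^2>9nb$. Therefore

$$Z_{ii'}\ge\|\bar v\|^2-2\|\bar v\|\sqrt b-b>0$$

for all $i,i'$. Each comb contributes at least $n^2$ nonzeros, for a total of $\Omega(Nn)$.

Suppose finally that $Z=\sum_\ell u_\ell u_\ell^\top$ and that every $u_\ell$ has a zero entry. The mean entry $\bar u_\ell$ then satisfies $\bar u_\ell^2\le\|u_\ell-\bar u_\ell\mathbf 1\|^2$. Summing over $\ell$ gives $\|\bar v\|^2\le\sum_i\|v_i-\bar v\|^2\le nb$, a contradiction. The width is therefore at least $n$. ∎

### 4.4 Layered Expanders

For Theorem 3 we need weights under which supports grow despite cancellation. The next lemma is proved in the Appendix.

**Lemma 8** *For all integers $n\ge1$ and $b\ge8$ there is a nonnegative $n\times2n$ matrix $Y$, with between $1$ and $2b$ nonzeros in each row and between $1$ and $b$ in each column, such that $|Y^\top a|\ge\min\{b|a|/8,\ n/2\}$ for all $a\in\mathbb R^n$.*

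If supports grow by a factor $r$, every associated positive quadratic form pays that factor twice.

**Lemma 9** *Let $r\ge1$, and let $V$ be an $n\times m$ matrix with $|V^\top a|\ge\min\{r|a|,n/2\}$ for all $a$. For every $A\succ0$, the matrix $Z=V^\top AV$ has width at least $\min\{r,n/2\}$, and*

$$\mathrm{nnz}(Z)\ge\frac n4\min\Big\{\frac{n}{4m}\,r\min\{r,n\},\ \frac n2\Big\}.$$

**Proof** If $Z=\sum_\ell u_\ell u_\ell^\top$, every $u_\ell$ lies in the range of $V^\top$. Since $Z\ne0$, this gives the width bound.

Put $B=AV$, $h=\lceil n/2r\rceil$ and $s=n^2/(4hm)$. Call a column of $B$ *heavy* if it has at least $s$ nonzeros. We claim that at least $n/4$ columns are heavy.

Suppose not. The other columns contain at most $sm$ nonzeros in total, so some $h$ rows contain at most $hsm/n=n/4$ of them. Since $A$ has positive diagonal, a generic vector $z$ supported on these rows has $|Az|\ge h$. The hypothesis gives $|V^\top Az|\ge n/2$. However, $V^\top Az=B^\top z$ has fewer than $n/4$ nonzeros in heavy columns and at most $n/4$ elsewhere. This proves the claim.

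For a heavy column $x$, the column $Ze_x=V^\top(Be_x)$ has at least $\min\{rs,n/2\}$ nonzeros. Finally, $h\le\max\{1,n/r\}$ gives $s\ge\frac n{4m}\min\{r,n\}$. ∎

**Proof of Theorem 3** Put $n=\lfloor N/2^{j+2}\rfloor$ and $b=\lfloor q/4\rfloor$. Build a twin graph in which $S_k$ has $2^kn$ elements and the core has no internal edges. Take $W_1,\dots,W_j$ from Lemma 8, with $W_1^\pm=W_1/2$. Every vertex has at most $4b\le q$ neighbors. This uses $(2^{j+2}-3)n$ vertices, and we place a path on the rest.

Applying Lemma 8 layer by layer shows that

$$V=D_0^{-1/2}W_1\cdots W_j$$

satisfies the hypothesis of Lemma 9, with $r=(b/8)^j$ and $m=2^jn$. In particular $V$ has full row rank.

Now let $T\to\infty$ with all other weights fixed. By (5) and (6), $(-1)^jT^{j-1/2}L^jF$ tends to the matrix that equals $V$ on the core and zero elsewhere. Also, $L$ tends to a block diagonal matrix whose core block is $I$. Since $c-2j\ge0$, continuity gives

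$$T^{2j-1}F^\top L^cF=T^{2j-1}(L^jF)^\top L^{c-2j}(L^jF)\longrightarrow V^\top V.\tag{9}$$

For each $T$, take $\alpha=T^{2j}$ and a dataset satisfying (7). Suppose that for arbitrarily large $T$ there are $K\succeq I/2$ and $M'$ of distortion at most $\kappa$ such that $M'$ violates one of the two bounds of Lemma 9. Pass to a subsequence on which the same bound is violated. By (3), (7) and (9), the matrices $T^{-1}F^\top M'F$ are bounded, and any limit point $Z$ satisfies

$$\kappa^{-1}V^\top V\preceq Z\preceq\kappa V^\top V .$$

Thus $\ker Z=\ker V$, so $Z=V^\top AV$ for some $A\succ0$.

An upper bound on the number of nonzeros passes to limits. So does an upper bound $k$ on the width: use one positive semidefinite block for each $k$-element set, and note that each block is bounded by the sum. Hence $Z$ contradicts Lemma 9.

For all large $T$, every admissible $M'$ therefore obeys both bounds of that lemma. Since $n=\Theta(N)$, $m=\Theta(N)$ and $r=\Theta(q^j)$, the theorem follows. ∎

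## 5 Conclusions

The neighborhood decomposition of [1] is exact for $c=1,2$ and can fail for every $c>2$. With $O(q)$ neighbors per point, blocks of size $O(q^{\lfloor c/2\rfloor})$ repair it for all integer powers and for the real powers in $[2j,2j+1]$. In the worst case over data and $\alpha$, this size and the resulting sparsity are optimal. For the other powers above one, constant distortion can require a dense matrix even on planar data.

These bounds concern local sums and sparse matrices indexed by the data points. They do not exclude computing $U$ by repeated multiplication with $L$, by linear solves or with auxiliary variables. Theorem 3 gives no explicit bound on $\alpha$. We leave open the optimal width and sparsity when all weighted degrees are comparable.

## Appendix

### A Realizing Graphs by Datasets

**Proof of Lemma 7** Number the vertices modulo $N$. Let $0<\zeta<1$ be smaller than every edge weight of $G$. Add the missing edges $\{v,v+i\}$, for $1\le i\le q$, with weight $\zeta$. Every vertex now has between $q$ and $3q$ neighbors. Assign the value $\zeta^2$ to all remaining pairs, and write $w_{uv}$ for the resulting numbers.

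Prescribe the squared distances

$$\|x_u-x_v\|^2=1-2\sigma^2\ln w_{uv}.\tag{10}$$

As $\sigma\to0$ they tend to those of a regular simplex. The Gram matrix that they determine for the vectors $x_v-x_1$, $v\ne1$, is therefore positive definite for small $\sigma$. So the points exist in $\mathbb R^{N-1}$.

The Gaussian weights are $e^{-1/2\sigma^2}w_{uv}$, and the common factor cancels in the normalized Laplacian. The $q$ nearest neighbors of a point include all its neighbors in $G$, and the others are reached by added edges. The neighbor graph is thus $G$ together with some edges of relative weight $\zeta$. Let $\zeta\to0$, with $\sigma$ small enough at each step.

For the planar statement, draw the combs and paths far apart in the unit grid, and impose (10) on the edges of $G$ only. Lay out each spine and each path on a line with the prescribed lengths. Build each tooth one quadrilateral at a time. Its base is already placed and its other three sides have prescribed lengths near $1$, so it can be drawn near a unit square.

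As $\sigma\to0$ the drawing tends to the grid drawing, in which non-adjacent vertices are at distance at least $\sqrt2$. Every edge of $G$ then belongs to the neighbor graph, and every other edge has relative weight tending to zero. The Gaussian Gram matrix tends to $I$.

To bound $\Delta$, divide the plane around a point $v$ into seven equal sectors. Among any $q+1$ points of one sector, the farthest from $v$ is strictly closer to the other $q$ than to $v$. So at most $7q$ points select $v$, and $\Delta\le8q$. ∎

### B Expansion without Cancellation

**Proof of Lemma 8** Join two sets of size $n$ by $b$ independent uniform perfect matchings, and write $\Gamma(S)$ for the neighborhood of a left set $S$. Always $|\Gamma(S)|\ge|S|$.

For $s\ge1$ put $t=\lfloor\min\{bs/8,n/2\}\rfloor$. A set of size $s$ can have at most $t$ neighbors only if $s\le t$. In that case, the probability that such a set exists is at most

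$$\binom ns\binom nt\Big(\frac tn\Big)^{bs}\le\Big(\frac{en}t\Big)^{2t}\Big(\frac tn\Big)^{bs}\le\Big(\frac{e\,t^3}{n^3}\Big)^{bs/4}\le\Big(\frac e8\Big)^{2s}.$$

These bounds sum to less than $1$. Hence some choice of matchings has $|\Gamma(S)|\ge\min\{b|S|/8,n/2\}$ for all $S$.

Merge parallel edges and duplicate the right side. Give the resulting $m$ edges positive weights that are algebraically independent over $\mathbb Q$, and let $Y$ be the weight matrix.

Let $a\ne0$ have support $S$, and scale it so that one entry is $1$. Exactly $2|\Gamma(S)|$ columns of $Y$ meet $S$. Suppose that $Y^\top a$ vanishes on $z$ of them. In each such column, one weight is a rational function of $a$ and of the other weights in that column. All $m$ weights therefore lie in a field generated over $\mathbb Q$ by $(|S|-1)+(m-z)$ numbers. Comparing transcendence degrees gives $z\le|S|-1$. Hence

$$|Y^\top a|\ge2|\Gamma(S)|-|S|\ge|\Gamma(S)|\ge\min\{b|a|/8,\ n/2\}.\qquad∎$$
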